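\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\title{The Hilbert--Weierstrass and Tonelli--Morrey Theorems under a Degenerate Legendre Condition: Sharp Orders of Degeneracy for Scalar Higher-Order Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider the functional
$$F(u)=\int_a^b f(t,u(t),u'(t),\dots,u^{(n)}(t))\,dt$$
on real-valued functions, and let $s$ denote the last variable of $f$. By the Hilbert--Weierstrass theorem, an extremal of class $C^n$ has one more derivative wherever $f_{ss}\neq0$. We ask whether this derivative survives, in the weak sense, where $f_{ss}=0$. Suppose that $f$ is smooth and convex in $s$, and let $k\ge2$ be the least integer with $\pa_s^kf\ne0$ at the point in question. We prove that $u^{(n)}$ is absolutely continuous near that point for every $C^n$ extremal if $k\le4$, and for every $C^n$ local minimizer if $k\le6$. The first bound is sharp for all $n\ge1$, and the second for all $n\ge2$. For instance, on a short interval centered at $0$, with zero boundary data, every minimizer of
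$$\int \big((u'')^8+u^2-t^6(u')^2\big)\,dt$$
has a second derivative of unbounded variation. Under growth and surjectivity conditions of Tonelli--Morrey type, the regularity results extend to weak solutions.
\end{abstract}

\section{Introduction}
The Euler--Lagrange equation of
\begin{equation}
F(u)=\int_a^b f(t,u(t),\dots,u^{(n)}(t))\,dt \tag{1-1}
\end{equation}
has order $2n$, but variational methods produce solutions with only $n$ derivatives. Any further derivative has to come from a regularity theorem. Throughout this paper $u$ is real-valued and $f=f(t,x,s)$, with $x=(x_0,\dots,x_{n-1})$, is of class $C^\infty$ on $[a,b]\times\R^n\times\R$.

For $n=1$ the classical results are those of Hilbert--Weierstrass and Tonelli--Morrey (see \cite[Chapters 15 and 16]{Cl}). Khoramian \cite{Kh} gives versions of both for arbitrary $n$. Theorem 2.5 of \cite{Kh} says that a local extremum in $C^n$ is of class $C^{n+1}$ near an interior point at which $f_{ss}\ne0$. Theorem 3.4 there treats local extrema in $W^{n,2}$ when $f_{ss}>0$.

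This hypothesis excludes integrands as simple as $s^4+g(t,x)$, and it cannot just be removed. For even $k\ge4$, the convex integrand $s^k/k+x_{n-1}$ has a minimizer on $[-1,1]$ with
\begin{equation}
u^{(n)}(t)=t^{1/(k-1)}. \tag{1-2}
\end{equation}
The function (1-2) is not Lipschitz. It is absolutely continuous, however, so $u$ still has an integrable derivative of order $n+1$. This leads to our question: \emph{to what order may $f_{ss}$ vanish before the additional derivative is lost?}

We call $u\in C^n[a,b]$ an \emph{extremal} if the first variation of $F$ at $u$ vanishes on $C_0^\infty(a,b)$. An extremal is \emph{stable} if the second variation is nonnegative on $C_0^\infty(a,b)$. A local minimizer in $C^n[a,b]$ is a stable extremal, whichever derivatives are prescribed at $a$ and $b$. We say that $f$ has \emph{type $k$} at a point if $f_{ss}\ge0$ in a neighborhood of the point and $k$ is the least integer $\ge2$ with $\pa_s^kf\ne0$ there. The type is even, and type $2$ is the classical case.

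The following table records whether $u^{(n)}$ must be absolutely continuous near a point of type $k$.
\begin{center}
\begin{tabular}{l|ccc}
 & $k=2,4$ & $k=6$ & $k=8,10,\dots$\\ \hline
extremals, $n\ge1$ & yes & no & no\\
local minimizers, $n\ge2$ & yes & yes & no
\end{tabular}
\end{center}
In each negative case we construct an example in which $u^{(n)}$ has unbounded variation. The positive result for $k=6$ also holds for $n=1$. We do not decide the case of minimizers with $n=1$ and $k\ge8$.

Earlier work on higher-order problems, such as \cite{CV,ST}, concerns the boundedness of $u^{(n)}$. Necessary conditions for a minimum under a degenerate Legendre condition are studied in \cite{MMM}. Integrable second derivatives for equations of $p$-Laplace type are obtained in \cite{DS} when the source term has a strict sign.

The closest results known to us concern roots. Ghisi and Gobbino \cite{GG} found the optimal Sobolev regularity of radicals. Parusi\'nski and Rainer \cite{PR} proved that a continuous root of a monic polynomial of degree $d$ with $C^{d-1,1}$ coefficients lies in $W^{1,q}$ for $1\le q<d/(d-1)$. If $f$ does not depend on $x$, then $f_s(t,u^{(n)}(t))$ is a polynomial in $t$. In that case their theorem and the Malgrange preparation theorem give a positive answer for \emph{every} finite type. In general the coefficients of the equation for $u^{(n)}$ depend on $u$ and are only known to be $C^1$. The table shows that this dependence changes the answer.

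Several of our tools are borrowed. The use of Rolle's theorem is in the spirit of \cite{GG}. Rescaling by the size of the roots, after removing the second coefficient of a polynomial, follows \cite{PR}. The functions $\Psi_j$ below correspond to the successive derivatives of a switching function in optimal control (see \cite{ZB}), and our treatment of the second variation goes back to Kelley and Goh \cite{Ke,Go}. Example 3.5 is suggested by the periodic minimizers of \cite{CMM} and by the patterns of varying period in \cite{AM}.

Section 2 treats solutions of class $C^n$. Section 3 treats weak solutions and contains the two counterexamples.

\section{Regularity of classical solutions}
We write $\Var_I$ and $\osc_I$ for the variation and the oscillation on a compact interval $I$. We use two classical facts about a continuous function $g$ on $I$ (see \cite{Na}). Banach's formula states that $\Var_Ig=\int_\R\#g^{-1}(\zeta)\,d\zeta$. The Banach--Zarecki theorem states that $g$ is absolutely continuous if it has bounded variation and maps null sets to null sets. We also use the implication
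\begin{equation}
g\in C^j(I),\quad |g^{(j)}|\ge\gamma\ \text{ on } I\quad\Longrightarrow\quad\int_I|g|\ge c_j\gamma|I|^{j+1}, \tag{2-1}
\end{equation}
which follows by integrating by parts against a rescaled bump function.

The first two lemmas are criteria for bounded variation.

\begin{lemma}
Let $z$ be continuous on $I$ and let $\Lambda\ge0$. Suppose that $\osc_Jz\le\Lambda|J|$ for every compact subinterval $J$ on which $z$ takes some value at least four times. Then
$$\Var_Iz\le3\osc_Iz+6\Lambda|I|.$$
\end{lemma}

\begin{proof}
Call $J$ steep if $\osc_Jz>\Lambda|J|$. On a steep interval, Banach's formula gives $\Var_Jz\le3\osc_Jz$. We may therefore assume that $I$ is not steep.

Bisect $I$ repeatedly, stopping at steep intervals or at generation $d$. A steep stopping interval $J$ has a parent that is not steep, so $\Var_Jz\le6\Lambda|J|$. Every other stopping interval has $\osc_Jz\le\Lambda|J|$. Hence the absolute increments of $z$ over the $2^d$ equal parts of $I$ have sum at most $6\Lambda|I|$. Let $d\to\infty$.
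\end{proof}

\begin{lemma}
Let $z$ be continuous on $I$ and let $L\ge1$. Let $\Phi_0,\Phi_1,\Phi_2$ be $C^1$ functions of $(\tau,\zeta)\in I\times z(I)$. Put $w=z(\tau)-\zeta$ and let a prime denote $\pa_\tau$. Assume that
\begin{equation}
w\Phi_0\ge0,\qquad \Phi_0=0\ \text{ where } w=0,\qquad |\Phi_0'-\Phi_1|\le Lw^2. \tag{2-2}
\end{equation}
Assume also one of the following:

(a) $|\Phi_0|\ge|w|^3/L$, $\ |\Phi_1'-\Phi_2|\le L|w|$ and $|\Phi_2'|\le L$.

(b) $w(\Phi_1'-\Phi_2)>0$ where $w\ne0$, and there is $\delta>0$ with $\pa_\zeta\Phi_2\ge\delta$ and $|\Phi_2'|\le L\delta$.\\
Then $\Var_Iz\le3\osc_Iz+48L^2|I|$.
\end{lemma}

\begin{proof}
Fix $\zeta$. An \emph{excursion} is an interval $[\alpha,\omega]$ such that $w$ vanishes at its ends and nowhere inside. If $w>0$ inside, then (2-2) gives
\begin{equation}
\Phi_1(\alpha,\zeta)\ge0\ge\Phi_1(\omega,\zeta). \tag{2-3}
\end{equation}
If $w<0$ inside, the inequalities are reversed. On an interval where $w\equiv0$ we have $\Phi_1=0$. Thus $\Phi_1(\cdot,\zeta)$ has a zero in the closed interval between any two zeros of $w$.

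(a) Suppose that $w$ has four zeros in $J$, and put $h=|J|$ and $A=\max_J|w|$. Then $\Phi_1$ has two distinct zeros in $J$, so $\Phi_1'$ has a zero, at which $|\Phi_2|\le LA$. It follows that $|\Phi_1'|\le L(2A+h)$ and $|\Phi_1|\le Lh(2A+h)$ on $J$. Therefore
$$A^3/L\le\max_J|\Phi_0|\le Lh^2(2A+h)+LhA^2 .$$
This forces $A\le4L^2h$, and Lemma 2.1 applies with $\Lambda=8L^2$.

(b) Let $g(\tau)$ be the point of $z(I)$ at which $|\Phi_2(\tau,\cdot)|$ is least. If $g(\tau_1)<g(\tau_2)$, then $\Phi_2(\tau_1,g(\tau_1))\ge0\ge\Phi_2(\tau_2,g(\tau_2))$, and so
$$\delta\,(g(\tau_2)-g(\tau_1))\le\Phi_2(\tau_1,g(\tau_2))\le L\delta|\tau_1-\tau_2|.$$
Thus $\Var_Ig\le L|I|$.

Let $\zeta$ be interior to $z(I)$. On a positive excursion, (2-3) gives $\int\Phi_2<\int\Phi_1'\le0$, so $g>\zeta$ somewhere inside it. Likewise $g<\zeta$ somewhere inside each negative excursion.

Take a finite partition $(\tau_i)$ of $I$. For $\zeta$ different from all $z(\tau_i)$, let $\sigma(\zeta)$ be the number of sign changes of the sequence $z(\tau_i)-\zeta$. There are at least $\sigma(\zeta)-1$ excursions of alternating signs, so $g$ takes the value $\zeta$ at least $\sigma(\zeta)-2$ times. Hence
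$$\sum_i|z(\tau_{i+1})-z(\tau_i)|=\int_{z(I)}\sigma(\zeta)\,d\zeta\le2\osc_Iz+L|I|. \qedhere$$
\end{proof}

From now on $u$ is an extremal. Put
$$x(t)=(u(t),\dots,u^{(n-1)}(t)),\qquad p=u^{(n)},\qquad P=f_{ss}.$$
We write $y$ for the variable $x_{n-1}$, and sometimes $x_n$ for $s$. Terms with a negative index are omitted.

Along $u$, set $\psi_{n-1}=f_s$ and $\psi_{j-1}=f_{x_j}-\psi_j'$ for $j=n-1,\dots,1$, in the sense of distributions. The Euler--Lagrange equation reads $\psi_0'=f_{x_0}$. Thus
\begin{equation}
\psi_j'=f_{x_j}-\psi_{j-1}\quad(0\le j<n),\qquad\psi_{n-1}=f_s, \tag{2-4}
\end{equation}
and $\psi_0,\dots,\psi_{n-1}$ are successively seen to be $C^1$.

For a smooth function $g(t,x,\psi,s)$ we write $g[t,s]=g(t,x(t),\psi(t),s)$. Here $s$ is a free variable, which need not equal $p(t)$. Define
$$D=\pa_t+\sum_{j<n}\big(x_{j+1}\pa_{x_j}+(f_{x_j}-\psi_{j-1})\pa_{\psi_j}\big),\qquad Y=\pa_y+\sum_{j<n}f_{sx_j}\pa_{\psi_j},$$
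$$\Psi_j=D^j(\psi_{n-1}-f_s),\qquad B=f_{yy}-Df_{sy}-2f_{sx_{n-2}}.$$
The function $B$ does not depend on $\psi$.

\begin{lemma}
We have $\Psi_0[t,s]=\int_s^{p(t)}P[t,\sigma]\,d\sigma$. For every smooth $g$,
\begin{equation}
\pa_t\big(g[t,s]\big)=\Big(Dg+(p(t)-s)Yg+\sum_{j<n}r_jg_{\psi_j}\Big)[t,s], \tag{2-5}
\end{equation}
where $r_j=\int_s^{p(t)}(p(t)-\sigma)P_{x_j}[t,\sigma]\,d\sigma$. Moreover,
\begin{gather}
Y\Psi_0=0,\qquad Y\Psi_1=B,\qquad Y\Psi_2=DB, \tag{2-6}\\
\pa_s\Psi_2=B-D^2P,\qquad\pa_sB=-DP_y-2P_{x_{n-2}}. \tag{2-7}
\end{gather}
\end{lemma}

\begin{proof}
The formula for $\Psi_0$ follows from (2-4). Formula (2-5) is the chain rule combined with Taylor's formula for $f_{x_j}[t,p(t)]-f_{x_j}[t,s]$.

We have $Y\Psi_0=f_{sy}-f_{sy}=0$. Since $\Psi_1=f_y-\psi_{n-2}-Df_s$ and $\pa_yDf_s=Df_{sy}+f_{sx_{n-2}}$, we also have $Y\Psi_1=B$.

Consider the Poisson bracket $\{g,h\}=\sum_{j<n}(g_{\psi_j}h_{x_j}-g_{x_j}h_{\psi_j})$. Then $Y=\{\Psi_0,\cdot\}$ and $D=\pa_t+\{H,\cdot\}$, where $H=\sum_{j<n}\psi_jx_{j+1}-f$. By the Jacobi identity, $D$ is a derivation of the bracket. Hence
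$$DB=D\{\Psi_0,\Psi_1\}=\{\Psi_1,\Psi_1\}+\{\Psi_0,\Psi_2\}=Y\Psi_2 .$$
Finally, (2-7) follows from $\pa_sD=D\pa_s+Y$ and $\pa_s\Psi_0=-P$.
\end{proof}

\begin{lemma}
Suppose that $f$ has finite type at $(t,x(t),p(t))$ for every $t\in I$. Then $p$ maps null subsets of $I$ to null sets. If moreover $P[t,p(t)]>0$ almost everywhere in $I$, then
$$\Var_Ip=\int_I\frac{|\Psi_1[t,p(t)]|}{P[t,p(t)]}\,dt .$$
\end{lemma}

\begin{proof}
Let $E_j$ be the set of $t\in I$ at which the type is $j+2$. For $t\in E_j$ we have $\pa_s^j\Psi_0[t,p(t)]=0$ and $\pa_s^{j+1}\Psi_0[t,p(t)]\ne0$. By the implicit function theorem, $p|_{E_j}$ is locally the restriction of a $C^1$ function. This proves the first assertion.

On the relatively open set $E_0$ we have $p'=\Psi_1/P$, by (2-5). If $I\setminus E_0$ is null, then so is its image, and Banach's formula gives the second assertion.
\end{proof}

These lemmas suffice for type $4$. In the next two lemmas, \emph{$u$ is stable and $f$ has type $6$ at $(t_0,x(t_0),p(t_0))$}. Define
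$$\kappa(t)=\max_{0\le j\le3}\big|\pa_s^jP[t,p(t)]\big|^{1/(4-j)},\qquad K(J)=\max_{3J}\kappa,$$
where $3J\subseteq[a,b]$ is the interval concentric with $J$ and three times as long. The function $\kappa$ is continuous and $\kappa(t_0)=0$.

Near $t_0$, the equation $\pa_s^3P[t,s]=0$ has a $C^1$ solution $s_*(t)$ with $s_*(t_0)=p(t_0)$, and $|p-s_*|\le C\kappa$. In particular, for $J$ near $t_0$,
\begin{equation}
\osc_Jp\le C_0\big(K(J)+|J|\big). \tag{2-8}
\end{equation}

Consider intervals $J_\nu$ shrinking to $t_0$, with $3J_\nu\subseteq[a,b]$. Write $\ell=|J_\nu|$ and $K=K(J_\nu)$, and suppose that
$$\eps:=\ell/K\longrightarrow0 .$$
Note that $K\to0$ as well. Let $t_\nu$ be the midpoint of $J_\nu$ and let $c=s_*(t_\nu)$. We rescale by $t=t_\nu+\ell\tau$ and $s=c+K\zeta$, with $\tau\in T=[-\frac32,\frac32]$, and set
$$z(\tau)=\frac{p(t)-c}{K},\qquad\hat P(\tau,\zeta)=\frac{P[t,s]}{K^4},\qquad\Phi_j(\tau,\zeta)=\frac{\ell^j\Psi_j[t,s]}{K^5},\qquad w=z-\zeta .$$
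There is a constant $R$ such that $|z|\le R-1$ for all $\nu$. The estimates below are uniform in $\nu$ and on the rectangle $\mathcal R=T\times[-R,R]$.

\begin{lemma}
Along a subsequence, the following statements hold.

(i) There is a polynomial $\Pi=\gamma\zeta^4+a_2(\tau)\zeta^2+a_1(\tau)\zeta+a_0(\tau)$, with $\gamma>0$ and $\Pi\ge0$ on $\mathcal R$, such that $\pa_\zeta^j\hat P\to\pa_\zeta^j\Pi$ uniformly for $0\le j\le4$.

(ii) There are affine functions $\beta_\nu(\tau)$ such that
\begin{equation}
\begin{aligned}
\Phi_0'&=\Phi_1+O(\eps)w^2, & \Phi_1'&=\Phi_2+(\beta_\nu+O(\eps))w,\\
\Phi_2'&=\Phi_3+\beta_\nu'w+O(\eps), & \Phi_3'&=\Phi_4+O(\eps),\\
\Phi_4'&=O(\eps), & \pa_\zeta\Phi_2&=\beta_\nu-\Pi_{\tau\tau}+o(1).
\end{aligned}\tag{2-9}
\end{equation}
Moreover $\Phi_j=O(\mu)$ for $0\le j\le4$, where $\mu=1+\max_T|\beta_\nu|$.

(iii) If $\varphi\in C_0^\infty(-\frac32,\frac32)$ and $\int\tau^i\varphi\,d\tau=0$ for $0\le i\le n-2$, then
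\begin{equation}
\int_T\big(\hat P(\tau,z(\tau))\,\varphi'^2+\beta_\nu\varphi^2\big)\,d\tau\ge-C\eps\|\varphi'\|_{L^1}^2 . \tag{2-10}
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\ell\le K\le1$. Taylor's formula about $s=p(t)$ gives $P[t,s]=O(K^4)$. Since $P\ge0$ in a fixed neighborhood of $(t_0,x(t_0),p(t_0))$, Glaeser's inequality $|P_{x_j}|^2\le CP$ holds in a smaller one \cite{Gl}. Thus
\begin{equation}
P_{x_j}[t,s]=O(K^2),\qquad r_j=O(K^4)w^2\qquad(0\le j<n). \tag{2-11}
\end{equation}

(i) Choose a base point $(t_1,s_1)$ corresponding to a point of $\mathcal R$. Let $\bar x(t)$ be the $(n-1)$-jet of the polynomial that has constant $n$-th derivative $s_1$ and satisfies $\bar x(t_1)=x(t_1)$. Put
$$G(\tau,\zeta)=K^{-4}P(t,\bar x(t),s).$$
Since $\bar x-x=O(K\ell)$ on $3J_\nu$, (2-11) gives $G-\hat P=O(\eps)$. All fifth derivatives of $G$ are $O(K)$, so $G$ is within $O(K)$, in $C^4(\mathcal R)$, of a polynomial of degree at most four.

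As $\hat P$ is bounded, a subsequence of $\hat P$ converges uniformly to such a polynomial $\Pi\ge0$. By equivalence of norms on these polynomials, $G\to\Pi$ in $C^4(\mathcal R)$, uniformly in the base point. At the base point, $\pa_\zeta^jG=\pa_\zeta^j\hat P$ and $G_{\tau\tau}=\ell^2K^{-4}D^2P$. This proves the convergence in (i), and also
\begin{equation}
\ell^2K^{-4}D^2P[t,s]=\Pi_{\tau\tau}+o(1). \tag{2-12}
\end{equation}
The form of $\Pi$ follows from $\pa_\zeta^4\hat P\to\pa_s^4P[t_0,p(t_0)]>0$ and $\pa_\zeta^3\hat P(\tau,0)=O(\eps)$.

(ii) If $g$ does not depend on $\psi$, then (2-5) gives $\pa_t(g[t,s])=Dg+O(K)$ and $\pa_t(Dg[t,s])=O(1)$. Hence
\begin{equation}
g[t,s]=g[t_1,s]+(t-t_1)Dg[t_1,s]+O(K\ell)\qquad(t,t_1\in3J_\nu). \tag{2-13}
\end{equation}
Taking $g=P_y$ and $|t-t_1|=\ell$, we get $DP_y=O(K^2/\ell)$. By (2-7), it follows that $B[t,s]=B[t,c]+O(K^3/\ell)$. Define
$$\beta_\nu(\tau)=\ell^2K^{-4}\big(B[t_\nu,c]+\ell\tau\,DB[t_\nu,c]\big).$$
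Then (2-13) with $g=B$ gives $\ell^2K^{-4}B[t,s]=\beta_\nu+O(\eps)$. Applying (2-13) again at an arbitrary $(t_1,s)$ and comparing slopes, we obtain $\ell^3K^{-4}DB[t_1,s]=\beta_\nu'+O(\eps)$.

Now (2-9) follows from (2-5)--(2-7), (2-11) and (2-12). For $\Phi_3'$ and $\Phi_4'$ one only needs $\pa_t(\Psi_3[t,s])=\Psi_4+O(K)$ and $\pa_t(\Psi_4[t,s])=O(1)$. Integrating (2-9) yields
\begin{equation}
\Phi_0(\tau,\zeta)=\sum_{j=0}^4\Phi_j(0,\zeta)\frac{\tau^j}{j!}+O\big(\eps+\max_T|\beta_\nu|\big). \tag{2-14}
\end{equation}
The function $\Phi_0=\int_\zeta^z\hat P$ is bounded. Hence $\Phi_j(0,\zeta)=O(\mu)$, and then $\Phi_j=O(\mu)$ by (2-9).

(iii) Assume that $\|\varphi'\|_{L^1}=1$. By the moment conditions there is a smooth $\eta$, compactly supported in the interior of $3J_\nu$, such that $v:=\eta^{(n-1)}$ satisfies $v(t)=\varphi(\tau)$. Then $\int|v'|\,dt=1$ and $\eta^{(j)}=O(\ell^{n-1-j})$ for $j<n$. By stability,
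$$0\le\int\Big(Pv'^2+2\sum_{j<n}f_{sx_j}v'\eta^{(j)}+\sum_{i,j<n}f_{x_ix_j}\eta^{(i)}\eta^{(j)}\Big)dt,$$
with the coefficients evaluated at $[t,p(t)]$.

In the middle sum, replace $f_{sx_j}[t,p(t)]$ by $h_j(t)=f_{sx_j}[t,c]$. By (2-11) the error is $O(K^3)$. Then integrate by parts to remove $v'$ from that sum. By (2-5), the coefficient of $v^2$ becomes
$$f_{yy}[t,p]-h_{n-1}'-2h_{n-2}=B[t,c]+f_{yy}[t,p]-f_{yy}[t,c]-(p-c)f_{syy}[t,c],$$
which is $B[t,c]+O(K^2)$. The coefficient of $v\eta^{(n-2)}$ is a smooth function of $(t,x(t),p(t),c)$, so its oscillation is $O(K)$. Since $\int v\eta^{(n-2)}=0$, this term contributes $O(K\ell^2)$. All remaining products are $O(\ell^2)$ and contribute $O(\ell^3)$. Thus
$$\int\big(P[t,p(t)]\,v'^2+B[t,c]\,v^2\big)\,dt\ge-CK^3 .$$
Multiplication by $\ell K^{-4}$ gives (2-10).
\end{proof}

\begin{lemma}
There is $M\ge1$ with the following property. Suppose that $3J\subseteq[a,b]\cap[t_0-\frac1M,t_0+\frac1M]$ and $K(J)\ge M|J|$. Then there is a finite, possibly empty, family of nonoverlapping dyadic subintervals $J^i$ of $J$ such that
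$$\sum_i|J^i|\le\tfrac16|J|,\qquad\sum_iK(J^i)\le\tfrac16K(J),$$
and the variations of $p$ on the remaining parts of $J$ have sum at most $MK(J)$.
\end{lemma}

\begin{proof}
Otherwise, choose an interval $J_\nu$ for which the statement fails with $M=\nu$, and apply Lemma 2.5. Let $T_0=[-\frac12,\frac12]$. It suffices to find, along a subsequence, a family satisfying the two inequalities outside which the variation of $z$ in $T_0$ stays bounded. Condition (2-2) holds with $L$ independent of $\nu$, by (2-9) and the formula $\Phi_0=\int_\zeta^z\hat P$.

\medskip\noindent
\emph{Case 1: $\mu\to\infty$.} We may assume that $\beta_\nu/\mu\to\beta$, where $\beta$ is affine and $\max_T|\beta|=1$. Every open interval supports a nonzero $\varphi$ that satisfies the moment conditions. Dividing (2-10) by $\mu$, we conclude that $\beta\ge0$ on $T$. Hence $\beta\ge\frac13$ on $T_0$.

For large $\nu$, (2-9) shows that condition (b) of Lemma 2.2 holds on $T_0$, with $\delta=\mu/4$ and $L$ independent of $\nu$. So $\Var_{T_0}z$ is bounded, and the empty family will do.

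\medskip\noindent
\emph{Case 2: $\mu$ is bounded.} We may assume that $\beta_\nu\to\beta$ and, by the Arzel\`a--Ascoli theorem, that $\Phi_0(\cdot,0)$ converges uniformly. We have
$$\Phi_0(\tau,0)=\int_0^{z(\tau)}\Pi(\tau,\zeta)\,d\zeta+o(1),\qquad\Big|\int_{\zeta_1}^{\zeta_2}\Pi(\tau,\zeta)\,d\zeta\Big|\ge C^{-1}|\zeta_1-\zeta_2|^5,$$
the latter by (2-1). Hence $z$ converges uniformly to some $z_\infty$. Consequently $\kappa/K$ converges uniformly to
$$\kappa_\infty(\tau)=\max_{0\le j\le3}\big|\pa_\zeta^j\Pi(\tau,z_\infty(\tau))\big|^{1/(4-j)},\qquad\text{and}\quad\max_T\kappa_\infty=1 .$$
Let $Z$ be the zero set of $\kappa_\infty$.

We may also assume that $\Var_Uz$ has a limit in $[0,\infty]$ for each interval $U\subseteq T$ with rational endpoints. Let $S$ be the set of points of $T_0$ such that this limit is infinite for every such neighborhood $U$.

\emph{We claim that $S\subseteq Z$.} If $\tau\notin Z$, the nonnegative function $\Pi(\tau,\cdot)$ vanishes at $z_\infty(\tau)$ to order at most three, hence to order zero or two. By Lemma 2.5(i) and (2-1), there is a neighborhood $U$ of $\tau$ such that $|\Phi_0|\ge C^{-1}|w|^3$ on $U\times z(U)$ for large $\nu$. Condition (a) of Lemma 2.2 then holds on $U$ uniformly in $\nu$, so $\tau\notin S$.

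\emph{We claim that $S$ is finite.} We may suppose that $Z$ is infinite. For $\tau\in Z$ we have $\Pi(\tau,\zeta)=\gamma(\zeta-z_\infty(\tau))^4$. Since $\Pi$ has no term in $\zeta^3$, the functions $z_\infty,a_0,a_1,a_2$ all vanish on $Z$. The $a_j$ are polynomials, so
$$\Pi=\gamma\zeta^4 .$$
If $\beta\equiv0$, then (2-14) shows that $\gamma z_\infty^5/5=\lim\Phi_0(\cdot,0)$ is a polynomial. It vanishes on $Z$, so $z_\infty\equiv0$ and $\kappa_\infty\equiv0$, which is false. Thus $\beta$ has at most one zero. Since $\Pi_{\tau\tau}=0$, condition (b) of Lemma 2.2 holds, uniformly for large $\nu$, near each point where $\beta>0$. Such points are not in $S$.

Suppose finally that $S$ contains $n+1$ points $\tau_0<\dots<\tau_n$ at which $\beta<0$. Write $\pi_\nu(\tau)=\hat P(\tau,z(\tau))$. As $\Phi_1$ is bounded, Lemma 2.4 gives $\Var_Uz\le C\int_U\pi_\nu^{-1}$, with the convention $1/0=\infty$. So $\int_U\pi_\nu^{-1}\to\infty$ for every neighborhood $U$ of each $\tau_i$.

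It follows that there are smooth functions $\theta_{i,\nu}\ge0$, with supports shrinking to $\tau_i$, such that
$$\int\theta_{i,\nu}=1,\qquad\int\pi_\nu\theta_{i,\nu}^2\longrightarrow0 .$$
Indeed, the probability density $\theta$ on $U$ proportional to $(\pi_\nu+\delta)^{-1}$ satisfies $\int\pi_\nu\theta^2\le1/\int_U(\pi_\nu+\delta)^{-1}$. One takes $\delta$ small, approximates $\theta$ in $L^2$, and lets $U$ shrink slowly.

Define $\varphi_\nu(\tau)=\sum_{i=0}^n\lambda_{i,\nu}\int_{-3/2}^\tau\theta_{i,\nu}$. The condition $\sum_i\lambda_{i,\nu}=0$ and the $n-1$ moment conditions are $n$ homogeneous linear equations in $n+1$ unknowns. They have a solution with $\sum_i|\lambda_{i,\nu}|=1$. Along a subsequence, $\varphi_\nu$ converges boundedly and almost everywhere to a nonzero step function $\varphi$ supported in $[\tau_0,\tau_n]$. Then (2-10) gives $\int\beta\varphi^2\ge0$, although $\beta<0$ on $[\tau_0,\tau_n]$. This contradiction proves that $S$ is finite.

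Now take the closed dyadic subintervals of $T_0$ of generation $d$ that meet $S$. There are at most $2\#S$ of them, and $\kappa_\infty=0$ on $S$. For a fixed large $d$, their total length and the sum of the maxima of $\kappa_\infty$ over their triples are both less than $\frac16$. The two required inequalities follow for large $\nu$. The other intervals of generation $d$ are compact and miss $S$, so the variation of $z$ on them stays bounded.
\end{proof}

We can now prove the degenerate form of the Hilbert--Weierstrass theorem.

\begin{theorem}
Let $n\ge1$, let $f$ be smooth, and let $u\in C^n[a,b]$ be an extremal of (1-1). Let $t_0\in[a,b]$, and suppose that $f$ has type $k$ at $(t_0,u(t_0),\dots,u^{(n)}(t_0))$; in particular, $f_{ss}\ge0$ near that point. Assume that either

(i) $k\le4$, or

(ii) $k=6$ and $u$ is stable, for instance a local minimizer in $C^n[a,b]$.\\
Then $u^{(n)}$ is absolutely continuous on a neighborhood of $t_0$ in $[a,b]$.
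\end{theorem}

\begin{proof}
By Lemma 2.4 and the Banach--Zarecki theorem, it suffices to show that $p$ has bounded variation near $t_0$.

(i) On a small neighborhood $I$ of $t_0$, take $z=p$ and $\Phi_j=\Psi_j[t,s]$ in Lemma 2.2. Conditions (2-2) and (a) follow from Lemma 2.3 and (2-1).

(ii) Take $M$ from Lemma 2.6, enlarged so that (2-8) holds whenever $3J\subseteq[a,b]\cap[t_0-\frac1M,t_0+\frac1M]$. Put $\Lambda=2\max(C_0,M)$. Let $W_d(J)$ be the sum of the absolute increments of $p$ over the $2^d$ equal parts of $J$. We prove by induction on $d$ that, for all such $J$,
\begin{equation}
W_d(J)\le\begin{cases}\Lambda K(J)&\text{if }K(J)\ge M|J|,\\ 2\Lambda M|J|&\text{if }K(J)<M|J|.\end{cases}\tag{2-15}
\end{equation}
For $d=0$ this follows from (2-8). Let $d\ge1$.

If $K(J)<M|J|$, each half $J'$ of $J$ has $K(J')<2M|J'|$. Both alternatives of (2-15) then give $W_{d-1}(J')\le2\Lambda M|J'|$, and we add the estimates for the two halves.

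If $K(J)\ge M|J|$, add to the partition the endpoints of the intervals $J^i$ of Lemma 2.6. For suitable $d_i<d$ we obtain
\begin{align*}
W_d(J)&\le MK(J)+\sum_iW_{d_i}(J^i)\le MK(J)+\sum_i\big(\Lambda K(J^i)+2\Lambda M|J^i|\big)\\
&\le\Big(M+\frac\Lambda6+\frac\Lambda3\Big)K(J)\le\Lambda K(J).
\end{align*}
This proves (2-15). Letting $d\to\infty$, we get
\begin{equation}
\Var_Jp\le C\big(K(J)+|J|\big), \tag{2-16}
\end{equation}
which settles the case $a<t_0<b$.

If $t_0=a$, then (2-1) gives $|p(t)-p(a)|^5\le C|\Psi_0[t,p(a)]|\le C'(t-a)$. Hence $\kappa(t)=O((t-a)^{1/20})$. We may therefore sum (2-16) over the intervals $[a+2^{-i},a+2^{1-i}]$ with $i$ large. The case $t_0=b$ is symmetric.
\end{proof}

\section{Regularity of weak solutions}
Let $1\le m<\infty$ and $N,N'\subseteq\{0,\dots,n-1\}$. With boundary conditions as in \cite{Kh}, put
$$\mathcal N_{N,N'}=\{u\in W^{n,m}(a,b):\ u^{(i)}(a)=u_i\ (i\in N),\ \ u^{(j)}(b)=w_j\ (j\in N')\}.$$
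We assume that for each bounded set $X\subset\R^n$ there are $h\in L^1(a,b)$ and $C$ such that
\begin{equation}
|f|+|f_s|+\sum_{j<n}|f_{x_j}|\le h(t)+C|s|^m\qquad\text{on }[a,b]\times X\times\R. \tag{3-1}
\end{equation}
By dominated convergence, the first variation of $F$ then exists in every direction in $C_0^\infty(a,b)$. We call $u$ a \emph{weak solution} if it vanishes. The following step is standard; compare the proof of \cite[Theorem 3.4]{Kh}.

\begin{lemma}
Assume (3-1), and let $u$ be a weak solution. If $s\mapsto f_s(t,x(t),s)$ is an increasing bijection of $\R$ for every $t\in[a,b]$, then $u\in C^n[a,b]$.
\end{lemma}

\begin{proof}
The functions $f_s$ and $f_{x_j}$ are integrable along $u$. Hence (2-4) holds almost everywhere, with $\psi_j\in W^{1,1}(a,b)$. For each $t$, let $\bar p(t)$ be the unique solution of $f_s(t,x(t),s)=\psi_{n-1}(t)$. For $\delta>0$, the inequalities
$$f_s(t,x(t),\bar p(t_1)-\delta)<\psi_{n-1}(t)<f_s(t,x(t),\bar p(t_1)+\delta)$$
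hold at $t=t_1$, and hence near $t_1$. So $\bar p$ is continuous, and $u^{(n)}=\bar p$ almost everywhere.
\end{proof}

This gives the degenerate form of the Tonelli--Morrey theorem.

\begin{theorem}
Let $f$ be smooth and convex in $s$, and assume (3-1). Let $u\in\mathcal N_{N,N'}$ be such that $s\mapsto f_s(t,x(t),s)$ maps $\R$ onto $\R$ for every $t\in[a,b]$. Assume that either

(i) $u$ is a weak solution and $f$ has type at most $4$ at all points $(t,x(t),s)$, or

(ii) $u$ is a local minimizer of $F$ in $\mathcal N_{N,N'}$ and $f$ has type at most $6$ at all these points.\\
Then $u\in W^{n+1,1}(a,b)$.
\end{theorem}

\begin{proof}
In both cases $u$ is a weak solution. Convexity and finite type make $f_s(t,x(t),\cdot)$ strictly increasing, so $u\in C^n[a,b]$ by Lemma 3.1. In case (ii), the function $r\mapsto F(u+r\eta)$ has a local minimum at $0$ for each $\eta\in C_0^\infty(a,b)$, so $u$ is stable. Apply Theorem 2.7 at each point of $[a,b]$ and use compactness.
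\end{proof}

\begin{remark}
A scaling count, which is not used in the proofs, explains the numbers $4$ and $6$. An oscillation of $u^{(n)}$ with small amplitude $A$ and period $\ell$ has energy density $A^k$, and variation $A/\ell$ per unit time. Balancing $A^k$ against $(u^{(n-1)})^2\approx A^2\ell^2$ gives $A/\ell\approx A^{(4-k)/2}$. Such oscillations are unstable unless a term like $(u^{(n-2)})^2\approx A^2\ell^4$ also enters the balance, and then $A/\ell\approx A^{(6-k)/4}$.
\end{remark}

The next two examples realize these balances. Their integrands are convex in $s$ and satisfy (3-1) with $m=k$, and $f_s(t,x,\cdot)$ is onto. Their type is $k$ where $s=0$ and $2$ elsewhere.

\begin{example}
\emph{Let $n\ge1$ and let $k\ge6$ be even. There are $q,g\in C^\infty[-1,1]$ such that
$$f=\frac{s^k}{k}-\frac12q(t)x_{n-1}^2+g(t)x_{n-1}$$
has an extremal $u\in C^n[-1,1]$ for which $u^{(n)}$ has unbounded variation in every neighborhood of $0$.}

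It suffices to construct $q$, $g$ and a function $v\in C^1$ satisfying
\begin{equation}
\big((v')^{k-1}\big)'+qv=g, \tag{3-2}
\end{equation}
with $v'$ of unbounded variation near $0$. One then takes $u^{(n-1)}=v$.

Let $I_j=[4^{-j},2\cdot4^{-j}]$ for $j\ge1$, and let $t_j$ be its midpoint. Choose a smooth $q_j\ge0$, supported in the interior of $I_j$, with $\|q_j\|_{C^j}\le2^{-j}$. We require it to be a positive constant near $t_j$ and nonincreasing as one moves away from $t_j$. Choose a smooth cutoff $\chi_j$, supported in the interior of $I_j$, that equals $1$ near the support of $q_j$.

For $A>0$, Peano's theorem gives a solution of
$$\xi'=\psi^{1/(k-1)},\qquad\psi'=-q_j\xi,\qquad\xi(t_j)=0,\quad\psi(t_j)=A^{k-1}.$$
The energy $E=\frac{k-1}{k}|\psi|^{k/(k-1)}+\frac12q_j\xi^2$ satisfies $E'=\frac12q_j'\xi^2$, so it is largest at $t_j$. Hence the solution extends to $I_j$, with $|\xi'|\le A$ and $|\xi|\le A$.

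On the interval around $t_j$ where $q_j$ is constant, the solution runs around a closed level curve of $E$ that contains no equilibrium. By scaling, its period is $c_jA^{k/2-1}$, and $\xi'$ oscillates between $-A$ and $A$. For small $A$, the variation of $\xi'$ there is thus at least $c_j'A^{2-k/2}$. This tends to infinity as $A\to0$.

Put $v_j=\chi_j\xi$ and $g_j=((v_j')^{k-1})'+q_jv_j$. The function $g_j$ vanishes near the support of $q_j$. On each side of that support, $\xi$ is affine with coefficients $O(A)$. So $g_j$ is smooth and tends to zero in $C^\infty$ as $A\to0$. Choose $A=A_j$ so small that
$$\|v_j\|_{C^1}+\|g_j\|_{C^j}\le2^{-j},\qquad\Var_{I_j}v_j'\ge1 .$$
Then $q=\sum q_j$ and $g=\sum g_j$ are smooth, and $v=\sum v_j$ is a $C^1$ solution of (3-2) with the required property.
\end{example}

\begin{example}
\emph{Let $k\ge8$ be even and let $\rho>0$ be small. Then
\begin{equation}
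\int_{-\rho}^{\rho}\big((v'')^k+v^2-t^6(v')^2\big)\,dt \tag{3-3}
\end{equation}
attains its minimum on $W_0^{2,k}(-\rho,\rho)$. Every minimizer $v$ is of class $C^2$, and $v''$ has unbounded variation in every neighborhood of $0$.}

This covers all orders $n\ge2$. Indeed, any $u$ with $u^{(n-2)}=v$ is a global minimizer, for its own boundary values, of the functional with integrand $s^k+x_{n-2}^2-t^6x_{n-1}^2$.

Put $\theta=4k/(k-2)$ and $\sigma=3\theta+1$. Let $F_r(v)$ be the integral in (3-3) taken over $[-r,r]$, and let
$$e(r)=\int_{-r}^r\big((v'')^k+v^2\big)\,dt .$$
All constants below depend only on $k$.

\medskip\noindent
\emph{Step 1: existence.} On $[-r,r]$ we have the interpolation inequality
$$\int v'^2\le C\Big(\delta^{-2}\int v^2+\delta^2\int v''^2\Big),\qquad0<\delta\le2r .$$
Take $\delta=\sqrt{2C}\,r^3$, with $r$ small, and use Young's inequality in the form $2C^2r^{12}s^2\le\frac12s^k+C'r^{3\theta}$. This gives
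\begin{equation}
F_r(v)\ge\tfrac12e(r)-C_1r^\sigma \tag{3-4}
\end{equation}
for all $v\in W^{2,k}(-r,r)$. The negative term in (3-3) is weakly continuous, so the direct method gives a minimizer. Let $v$ be any minimizer. It is $C^2$ by Lemma 3.1. Comparison with $0$ gives $e(\rho)\le2C_1\rho^\sigma$.

\medskip\noindent
\emph{Step 2: decay of the energy.} We show by induction that
\begin{equation}
e(r)\le C_2r^\sigma\qquad\text{for }r=2^{-i}\rho,\quad i\ge0, \tag{3-5}
\end{equation}
where $C_2=2^{\sigma+2}C_1$. Assume (3-5) for some $r$. Divide $\{r/2\le|t|\le r\}$ into $L$ symmetric pairs of intervals of length $h=r/(2L)$, with $L$ to be chosen. On one pair, say $\{r'-h\le|t|\le r'\}$, the integral $E$ of $(v'')^k+v^2$ is at most $e(r)/L$.

Since $\sigma>\theta+1$, we have $E\le h^{\theta+1}$ if $\rho$ is small in terms of $L$. This is equivalent to $h^{-2}(E/h)^{1/2}\le(E/h)^{1/k}$. On both intervals of the pair, Sobolev's inequality therefore gives
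$$h^{-2}|v|+h^{-1}|v'|\le C\big(h^{-2}(E/h)^{1/2}+(E/h)^{1/k}\big)\le2C(E/h)^{1/k}.$$
Let $\chi$ be a standard cutoff equal to $0$ for $|t|\le r'-h$ and to $1$ for $|t|\ge r'$. The last estimate yields $F_{r'}(\chi v)\le C_3E$, with $C_3$ independent of $L$. By minimality $F_{r'}(v)\le F_{r'}(\chi v)$, and so (3-4) gives
$$e(r/2)\le2C_1r^\sigma+2C_3\,e(r)/L .$$
Fix $L\ge2^{\sigma+2}C_3$, and then $\rho$. The right side is at most $C_2(r/2)^\sigma$, which proves (3-5).

\medskip\noindent
\emph{Step 3: a lower bound for the amplitude.} Let $r=2^{-i}\rho$ and $\lambda=r^3$. Stability of $v$ means that
$$\int\big(k(k-1)(v'')^{k-2}\eta''^2+2\eta^2-2t^6\eta'^2\big)\,dt\ge0\qquad\text{for }\eta\in C_0^\infty(-\rho,\rho).$$
Fix $\eta_0\in C_0^\infty(0,1)$ with $\int\eta_0'^2>64\int\eta_0^2$, and take $\eta(t)=\eta_0((t-t_1)/\lambda)$. On $[r/2,r]$ we have $t^6\ge\lambda^2/64$. It follows that, on each subinterval of $[r/2,r]$ of length $\lambda$,
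\begin{equation}
\max|v''|\ge2A,\qquad\text{where }A=c\lambda^{4/(k-2)} \tag{3-6}
\end{equation}
and $c>0$ is a constant.

\medskip\noindent
\emph{Step 4: counting oscillations.} Let $R\ge1$. For small $r$, choose nonoverlapping intervals $I\subset[r/2,r]$ of length $R\lambda$ and of total length at least $r/4$. If $\osc_Iv''\le A$, then $|v''|\ge A$ on $I$ by (3-6). In that case (2-1) and the Cauchy--Schwarz inequality give
$$\int_Iv^2\ge c'A^2|I|^5=c''R^4\lambda^\theta|I| .$$
By (3-5), $e(r)\le C_2\lambda^\theta r$. So these intervals have total length at most $C_2r/(c''R^4)$. Fix $R$ so that this is at most $r/8$.

At least $r/(8R\lambda)$ of the intervals then have $\osc_Iv''>A$. Consequently
$$\Var_{[r/2,r]}v''\ge\frac{rA}{8R\lambda}=\frac{c}{8R}\,r^{\frac{12}{k-2}-2}.$$
For $k\ge8$ the exponent is at most zero. Summing over $r=2^{-i}\rho$ proves that $v''$ has unbounded variation near $0$.
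\end{example}

\section{Conclusion}
For smooth scalar integrands that are convex in the highest derivative, the derivative gained in the Hilbert--Weierstrass theorem survives as an integrable function under a limited amount of degeneracy. The exact limit is type $4$ for extremals of every order, and type $6$ for minimizers of order $n\ge2$. The same limits hold for weak solutions under the growth and surjectivity assumptions of Theorem 3.2. At type $6$, minimality thus gives regularity that the Euler--Lagrange equation alone does not.

Two questions remain open here. The first is whether minimizers of first-order problems belong to $W^{2,1}$ near every point of finite type; Example 3.5 uses $u^{(n-2)}$ and has no counterpart for $n=1$. The second is the best integrability of $u^{(n+1)}$ in Theorem 2.7. By (1-2), the exponent must be less than $\frac32$ for type $4$ and less than $\frac54$ for type $6$.

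\begin{thebibliography}{99}

\bibitem{AM} G. Alberti and S. M\"uller, A new approach to variational problems with multiple scales, \emph{Comm. Pure Appl. Math.} 54 (2001), 761--825.

\bibitem{Cl} F. Clarke, \emph{Functional Analysis, Calculus of Variations and Optimal Control}, Springer, 2013.

\bibitem{CV} F. H. Clarke and R. B. Vinter, A regularity theory for variational problems with higher order derivatives, \emph{Trans. Amer. Math. Soc.} 320 (1990), 227--251.

\bibitem{CMM} B. D. Coleman, M. Marcus and V. J. Mizel, On the thermodynamics of periodic phases, \emph{Arch. Rational Mech. Anal.} 117 (1992), 321--347.

\bibitem{DS} L. Damascelli and B. Sciunzi, Regularity, monotonicity and symmetry of positive solutions of $m$-Laplace equations, \emph{J. Differential Equations} 206 (2004), 483--515.

\bibitem{GG} M. Ghisi and M. Gobbino, Higher order Glaeser inequalities and optimal regularity of roots of real functions, \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} (5) 12 (2013); arXiv:1107.2694.

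\bibitem{Gl} G. Glaeser, Racine carr\'ee d'une fonction diff\'erentiable, \emph{Ann. Inst. Fourier} 13 (1963), 203--210.

\bibitem{Go} B. S. Goh, The second variation for the singular Bolza problem, \emph{SIAM J. Control} 4 (1966), 309--325.

\bibitem{Ke} H. J. Kelley, A second variation test for singular extremals, \emph{AIAA J.} 2 (1964), 1380--1382.

\bibitem{Kh} S. Khoramian, Generalizations of the Hilbert-Weierstrass theorem and Tonelli-Morrey theorem: the regularity of solutions of differential equations and optimal control problems, arXiv preprint, July 2021.

\bibitem{MMM} M. J. Mardanov, T. K. Melikov and S. T. Melik, Necessary conditions for a minimum in classical calculus of variation problems in the presence of various degenerations, arXiv:2107.12010.

\bibitem{Na} I. P. Natanson, \emph{Theory of Functions of a Real Variable}, Vol. I, Ungar, 1955.

\bibitem{PR} A. Parusi\'nski and A. Rainer, Optimal Sobolev regularity of roots of polynomials, \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} (4) 51 (2018); arXiv:1506.01512.

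\bibitem{ST} M. R. Sidi Ammi and D. F. M. Torres, Regularity of solutions to higher-order integrals of the calculus of variations, arXiv:0707.2816.

\bibitem{ZB} M. I. Zelikin and V. F. Borisov, \emph{Theory of Chattering Control}, Birkh\"auser, 1994.

\end{thebibliography}

\end{document}
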